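# A Sharp Capacity Threshold for Loading a Container Barge on a Fixed Route

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the choice of cargo for a container barge whose outbound-inbound route is already fixed. Demands are splittable, handling time is not limited, and containers must be balanced at every port by repositioning, leasing or storage. Profit is measured before the fixed costs of the route. Let n be the number of ports, C the ship capacity and m = ⌈n/2⌉.

We show that the problem has a sharp threshold at C = m. For every C < m, the linear programming (LP) bound can be positive although no integer plan earns anything. Recognizing whether a positive profit is possible is strongly NP-hard, even for m − m^b ≤ C < m with any fixed b ∈ (0,1). For every C ≥ m, a polynomial-time algorithm earns at least max{1/5, 1 − (m−1)/C} times the LP bound. The second term is the exact worst-case ratio whenever m divides C+1. We also prove that m−1 spare slots always suffice to reach the full LP bound, and that fewer do not.

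*Keywords:* Barge Container Ship Routing, Empty Container Repositioning, Integrality Gap, Approximation Algorithms

## 1. Introduction

A barge operator first selects the ports to be called and then decides which containers to carry. Alfandari et al. [2] integrate both decisions in the Barge Container Shipping Problem (BCSP). They prove that it is strongly NP-hard, using the selection of ports under a limit on the turnaround time. In their experiments with splittable demands, the LP bounds are within 2% of the optimum.

In this article we isolate the second decision, under the following assumptions:

1. The route is given. It starts at port 1, turns at port n and returns to port 1. An intermediate port may be called in either direction or in both.
2. Any integer part of a demand may be accepted.
3. The turnaround time imposes no constraint.
4. Containers are balanced at every port over the round trip.

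What remains looks like a network flow problem, and it is one if either the ship capacity or the cost of balancing is removed. Together, however, these two features tie the outbound cargo to the inbound cargo. A profitable circuit of containers may cross the same stretch of river many times, and on a periodic service each crossing in a given direction needs its own slot. This raises a question: *how large must the barge be before its cargo can be planned as if it were divisible?*

**Contributions.** We show that the answer is governed by m = ⌈n/2⌉. Let OPT(C) and LP(C) be the integer and fractional optimal profits at capacity C, before the fixed costs of the route.

- The smallest worst-case number of spare slots needed to reach the LP bound is exactly m−1 (Theorems 2 and 4).
- The worst-case ratio OPT(C)/LP(C) is zero for C ≤ m−1 and at least 1/5 for C ≥ m (Theorems 3 and 4). This is our main result. At C = m, scaling and rounding alone guarantee only 1/m, so a further argument is needed.
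- The ratio 1 − (m−1)/C can be achieved in polynomial time for C ≥ m. For each fixed integer r ≥ 2, this guarantee is asymptotically best possible for capacities just below rm, unless P = NP. Just below m, no positive ratio can be guaranteed unless P = NP (Theorem 1).

Section 2 reviews related work. Section 3 defines the problem and proves the hardness result. Section 4 gives the algorithms and the worst-case instances. Section 5 returns to the routing models, and Section 6 concludes.

## 2. Related Work

**Barge routing.** The outbound-inbound model with empty container repositioning was studied by Maraš et al. [11] and reformulated in [2]. We use the second formulation of [2], which treats empty containers as one commodity. The polynomial case identified in [2] assumes unlimited time, unlimited capacity, and free leasing and storage. It does not cover a binding capacity combined with costly balancing.

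**Cargo allocation on given services.** Slot allocation on a liner service is modeled by Ting and Tzeng [13]. The closest work to ours is that of Brouer et al. [6]. They solve the LP relaxation of a cargo allocation problem with empty repositioning, round down, and restore the balance by leasing. Their observed gaps are very small, but this repair can be arbitrarily costly when leasing is expensive. We are not aware of an earlier capacity threshold for this problem.

**Rounding.** We use two classical tools. The first is to preserve selected sums during rounding by making them arc flows of a network [4, 10]. The second is to split an integer flow into nearly equal integer parts [5]. Rounding and then splitting into feasible parts is also a known approach to packing problems; see Chekuri et al. [7]. Capacities on a chain of cuts have been studied for spanning trees by Olver and Zenklusen [12]. The additional step here is to control where along the river a rounded plan can overload the ship, so that two parts suffice.

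## 3. Notation and Problem Definition

We follow the notation of [2]. The ports are 1, …, n, with n ≥ 2. The ship passes nodes 1, …, 2n−1 in this order. For i < n, node i is the outbound passage at port i and node $\bar i = 2n-i$ is the inbound passage. Node n is the turning port. The route specifies which nodes are called.

The following input is given:

- the set $A^f$ of pairs (i,j) with i < j ≤ n or n ≤ i < j, with integer demands $\bar D_{ij}\ge 0$ and net profits $\bar P_{ij}$ per full container;
- nonnegative costs $L^e_c$ and $U^e_c$ for loading and unloading an empty container at node c, equal at the two nodes of a port;
- nonnegative leasing and storage costs $L_i$ and $S_i$ at port i;
- the ship capacity $C\in\mathbb Z_{>0}$.

### 3.1. Problem Definition

Let $z_{ij}$ be the number of full containers shipped from i to j. Let $y_c^{out}$ and $y_c^{in}$ be the numbers of empty containers loaded and unloaded at node c. Let $e_c$ be the number of empty containers on *leg* c, which leads from node c to node c+1. Finally, $l_i$ and $s_i$ are the numbers of containers leased and stored at port i. We write

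$$z_c^{out}=\sum_j z_{cj},\qquad z_c^{in}=\sum_j z_{jc},\qquad u_c=z_c^{out}+y_c^{out}-z_c^{in}-y_c^{in}.$$

**Definition 1 (Barge Loading Problem (BLP)).** *The BLP asks for nonnegative integer values of these variables that maximize*

$$p=\sum_{(i,j)\in A^f}\bar P_{ij}z_{ij}-\sum_c\big(L^e_cy_c^{out}+U^e_cy_c^{in}\big)-\sum_i\big(L_il_i+S_is_i\big)$$

*subject to*

$$e_c=e_{c-1}+y_c^{out}-y_c^{in}\quad(1\le c\le 2n-1),\qquad e_0=e_{2n-1}=0,\tag{1}$$

$$u_i+u_{\bar i}=l_i-s_i\quad(i<n),\qquad u_n=l_n-s_n,\tag{2}$$

$$z_{ij}\le\bar D_{ij},\qquad z_c^{out}=z_c^{in}=y_c^{out}=y_c^{in}=0\ \text{ if } c \text{ is not called},\tag{3}$$

$$\ell_c:=e_c+\sum_{i\le c<j}z_{ij}\le C\qquad(1\le c\le 2n-2).\tag{4}$$

This is the splittable model of [2] with the route fixed and the time terms removed. Loading and unloading an empty container at the same node is allowed here, but such moves can be cancelled without loss.

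A nonnegative real solution of (1)–(3) is called a *plan*. It *fits* if its loads $\ell_c$ also satisfy (4). The zero plan fits. Multiplying a plan by a factor in [0,1] gives a plan whose loads and profit are multiplied by that factor.

**Example.** Take n = 4 and C = 1. There are four unit demands of profit 1, between the ports 1→3, 3→2, 2→4 and 4→1. Suppose that leasing and empty handling are prohibitively expensive. Balance then forces the same quantity on all four pairs. Both outbound demands use the leg from port 2 to port 3, so OPT(1) = 0. Shipping half of every demand fits and earns 2.

### 3.2. Transformation into a Circulation Network

For each node c, create a quay $Q_c$, a deck $K_c$ and two gates $G_c^+,G_c^-$. For each port i, create a yard $Y_i$ and a market $M_i$. Put $h_k=\sum_{i\le k}(l_i-s_i)$. The arcs and their flows are as follows.

| Arcs | Flows |
|---|---|
| $G_i^+\to G_j^-$, for $(i,j)\in A^f$ | $z_{ij}$ |
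| $Q_c\to G_c^+$ and $G_c^-\to Q_c$ | $z_c^{out}$ and $z_c^{in}$ |
| $Q_c\to K_c$ and $K_c\to Q_c$ | $y_c^{out}$ and $y_c^{in}$ |
| $K_c\to K_{c+1}$ | $e_c$ |
| $Y_i\to Q_c$, for each node c of port i | $u_c$ |
| $M_i\to Y_i$ and $Y_i\to M_i$ | $l_i$ and $s_i$ |
| $M_{k+1}\to M_k$, for k < n | $h_k$ |

The flows $u_c$ and $h_k$ may have either sign. All other flows are nonnegative and satisfy (3).

Conservation at the decks is (1), and conservation at the yards is (2). At the gates, quays and markets it restates the definitions above, together with $\sum_i(l_i-s_i)=\sum_c u_c=0$. Hence plans are exactly the feasible circulations, and we identify the two.

In particular, the BLP without (4) is a minimum cost circulation problem. If instead leasing and storage are free, no empty container needs to move. The problem is then a weighted interval packing problem, which is also solved by network flows [3].

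### 3.3. NP-hardness

**Theorem 1.** *Fix an integer r ≥ 1 and reals 0 < a < b < 1 and ε > 0. Consider BLP instances in which all nodes are called, all net profits are 1, all demands are at most r, and*

$$rm-m^b\le C<rm.$$

*Given such an instance and a number Π > 0, it is strongly NP-hard to distinguish between*

$$\mathrm{OPT}(C)\ge\Pi\qquad\text{and}\qquad \mathrm{OPT}(C+\lfloor m^a\rfloor)\le(1-1/r+\varepsilon)\,\Pi .$$

*For r = 1, the second alternative can be replaced by $\mathrm{OPT}(C+\lfloor m^a\rfloor)=0$.*

*Proof.* We reduce from 3-SAT [8]. Let the formula have ν variables and κ ≥ 1 clauses. We may assume that every clause has three distinct variables and that every variable occurs with both signs.

Choose an integer m, polynomially bounded in the size of the formula, such that

$$m\ge 2\nu,\qquad m^{b-a}\ge 6r\kappa,\qquad m^{b}\le \tfrac12\min\{1,\varepsilon\}\,m .$$

Put $g=\lfloor m^a\rfloor+1$ and Z = m − 3κg. Then $3r\kappa g\le m^b$ and Z ≥ m/2 ≥ ν. Set C = rZ + 2g and Π = 2rZ. The capacity lies in the required range.

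Going upstream, place ports $\alpha_1,\dots,\alpha_Z$, then one block of 6g ports for each clause, and then ports $\beta_1,\dots,\beta_Z$. There are n = 2m ports.

Each of the three literals of a clause owns g ports $v_1,\dots,v_g$ in the downstream half of its block and g ports $v'_1,\dots,v'_g$ in the upstream half. Its *gadget* is the path

$$v_1\to v_1'\to v_2\to v_2'\to\dots\to v_g\to v_g'.$$

The gadget has exactly g outbound arcs. They all stay within the block and cross its middle.

We create the following demands, where $\alpha_{Z+1}=\alpha_1$:

- $\alpha_i\to\beta_i$ has demand r, for every i.
- $\beta_i\to\alpha_{i+1}$ has demand r−1 for i ≤ ν, and demand r for i > ν.
- For each variable i and each truth value, there is a path from $\beta_i$ to $\alpha_{i+1}$ whose arcs have demand 1. It traverses, in downstream order, the gadgets of those literals of variable i that this value makes false.

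The arcs entering and leaving gadgets are inbound. No ordered pair of ports is used twice.

Leasing a container or loading an empty one costs more than the total available revenue, and all other costs are zero. An integer plan with nonnegative profit therefore leases nothing, stores nothing and carries no empty containers. It is a circulation in the demand graph.

Such a circulation has a common value q ≤ r on all arcs $\alpha_i\to\beta_i$. Its outbound and inbound loads agree on each stretch of the river. Within a block, the load is at most qZ plus g times the number of used gadgets of that block, with equality in the middle. Elsewhere it is at most qZ. The profit lies between 2qZ and 2qZ + 6κg, and it is zero if q = 0.

Suppose the formula is satisfiable. Take q = r. For each i ≤ ν, send r−1 containers directly from $\beta_i$ to $\alpha_{i+1}$ and one along the path of the satisfying value. At most two gadgets are used in each block. The plan fits and earns at least Π.

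Suppose the formula is not satisfiable. If q = r, at least one of the two paths of every variable is used. Choosing one used path per variable gives an assignment, which falsifies some clause. The load in the middle of that block is then at least

$$rZ+3g>C+\lfloor m^a\rfloor .$$

Thus q ≤ r−1, even with the extra slots. The profit is at most 2(r−1)Z + 6κg, which is at most (1 − 1/r + ε)Π. For r = 1 it is zero. All numbers in the construction are polynomially bounded. □

**Corollary 1.** *Assume P ≠ NP. No polynomial-time algorithm guarantees a positive fraction of OPT(C) on instances with C < m. For fixed λ ≥ 1 and ε > 0, none guarantees the fraction $1-1/(\lfloor\lambda\rfloor+1)+\varepsilon$ on instances with C ≥ λm.*

*Proof.* For the first claim, take r = 1. For the second, apply Theorem 1 with $r=\lfloor\lambda\rfloor+1$ and ε/2, choosing m in the reduction so large that $rm-m^b\ge\lambda m$. □

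## 4. Rounding the LP Relaxation

A *rounding* of a plan ξ is an integer circulation whose flow on each arc of the network is the floor or the ceiling of the flow of ξ. Every rounding is a plan, because all arc bounds are integers. By the integrality of network flows, a rounding with profit at least p(ξ) exists and can be found in polynomial time [1, 9].

### 4.1. Spare Capacity

If leg c connects ports k and k+1, in either direction, we call $k_c=k$ its *position*. Put

$$\sigma=\frac{n+1}{2},\qquad d_c=|k_c-\sigma| .$$

Thus $d_c$ measures the distance from the middle of the route. We will use

$$\sigma-d_c=\min\{k_c,\,n+1-k_c\}\le m,\qquad \sigma\le m+\tfrac12,\qquad d_m\le\tfrac12 .\tag{5}$$

**Lemma 1.** *Let two plans differ by at most η on every arc, and let $\Delta_c$ be the difference of their loads on leg c. Then, for all legs c and c′,*

(i) $|\Delta_c|\le\eta(\sigma-d_c)$, *with strict inequality if all arc differences are smaller than η;*

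(ii) $|\Delta_c-\Delta_{c'}|\le\eta(d_c+d_{c'}+1)$.

*Proof.* Let $a_k$ and $b_k$ be the outbound and inbound loads of a plan at position k. The ship is empty at the start and at the end, and no full container stays on board through node n. Therefore

$$a_k=\sum_{i\le k}u_i=z_n^{in}+e_{n-1}-\sum_{k<i<n}u_i,$$

$$b_k=-\sum_{i\le k}u_{\bar i}=z_n^{out}+e_n+\sum_{k<i<n}u_{\bar i}.$$

Each load is thus a signed sum of k arc flows, and also a signed sum of n+1−k arc flows. This proves (i).

Two loads in the same direction, at positions k and k′, differ by a signed sum of |k−k′| arc flows. By (2), $a_k-b_k=h_k$, so a change of direction adds just one more arc flow. Since $|k_c-k_{c'}|\le d_c+d_{c'}$, claim (ii) follows. □

**Theorem 2.** *For every BLP instance,*

$$\mathrm{OPT}(C+m-1)\ge \mathrm{LP}(C).$$

*If C ≥ m, then also*

$$\mathrm{OPT}(C)\ge\Big(1-\frac{m-1}{C}\Big)\mathrm{LP}(C).$$

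*Integer plans achieving these bounds can be found in polynomial time.*

*Proof.* Round an optimal fractional plan without decreasing its profit. By Lemma 1(i) and (5), the resulting loads are smaller than C+m. They are integers, so they are at most C+m−1.

For the second claim, multiply the fractional plan by (C−m+1)/C before rounding. □

### 4.2. Ships at the Threshold

At C = m, Theorem 2 gives only the ratio 1/m. To obtain a constant, we round a much larger part of the fractional solution and divide the result into two plans that both fit.

Repeated halving eventually produces a plan that fits. The difficulty is to show that everything removed along the way also fits when taken together. The reason is that a rounded plan can overload the ship only by being heavy around the middle of the route. Keeping the heavier half there preserves enough of this load.

**Lemma 2.** *Let C ≥ m, and let ξ be a plan whose loads are at most B, where*

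$$B\le\min\{C,\ (8C-6m)/5\}.$$

*Every rounding of ξ is the sum of two integer plans that fit. They can be found in polynomial time.*

*Proof.* Let $\psi^0$ be the given rounding. If $\psi^j$ does not fit, take a rounding ψ of $\psi^j/2$. Then $\psi^j-\psi$ is also a rounding of $\psi^j/2$. Let $\psi^{j+1}$ be whichever of these two has the larger load on the outbound leg m, breaking ties arbitrarily.

For every real t,

$$\lfloor\lfloor t\rfloor/2\rfloor=\lfloor t/2\rfloor\qquad\text{and}\qquad\lceil\lceil t\rceil/2\rceil=\lceil t/2\rceil .$$

By induction, $\psi^j$ is therefore a rounding of $2^{-j}\xi$. By Lemma 1(i), its loads are smaller than $2^{-j}B+m$, so it fits once $2^{-j}B\le1$.

Let J be the first index for which $\psi^J$ fits. Then J = O(1 + log C). On every arc required to be nonnegative, $0\le\psi^J\le\psi^0$. Hence $\psi^0-\psi^J$ is an integer plan, and it remains to prove that it fits. This is clear for J = 0, so assume J ≥ 1.

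Fix a leg c. Lemma 1(i) gives

$$\ell_c(\psi^0)<\ell_c(\xi)+\sigma-d_c.\tag{6}$$

The plans $\psi^J$ and $\psi^{J-1}/2$ differ by at most 1/2 on each arc, and their load difference on leg m is nonnegative. Lemma 1(ii), with $d_m\le1/2$, gives

$$\ell_c(\psi^J)\ge\tfrac12\ell_c(\psi^{J-1})-\tfrac12d_c-\tfrac34.\tag{7}$$

*Case J = 1.* By (5), (6) and (7),

$$\ell_c(\psi^0-\psi^1)<\tfrac12(B+\sigma)+\tfrac34\le\tfrac12(B+m)+1\le C+1 .$$

*Case J ≥ 2.* Put $\theta=2^{-(J-1)}\le1/2$ and $\Delta=\ell(\psi^{J-1})-\theta\,\ell(\xi)$. Since $\psi^{J-1}$ does not fit, some leg c′ satisfies

$$\Delta_{c'}\ge C+1-\theta B .$$

By Lemma 1(i), $d_{c'}\le\sigma-\Delta_{c'}$. Lemma 1(ii) now gives

$$\begin{aligned}\Delta_c&\ge\Delta_{c'}-d_{c'}-d_c-1\\&\ge 2\Delta_{c'}-\sigma-d_c-1\\&\ge 2C+1-2\theta B-\sigma-d_c .\end{aligned}$$

Substituting this in (7), we obtain

$$\ell_c(\psi^J)\ge\tfrac\theta2\,\ell_c(\xi)+C-\theta B-\tfrac\sigma2-d_c-\tfrac14 .$$

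When this inequality is subtracted from (6), the terms $d_c$ cancel:

$$\begin{aligned}\ell_c(\psi^0-\psi^J)&<\big(1-\tfrac\theta2\big)\ell_c(\xi)+\theta B+\tfrac32\sigma-C+\tfrac14\\&\le\big(1+\tfrac\theta2\big)B+\tfrac32m-C+1\\&\le\tfrac54B+\tfrac32m-C+1\ \le\ C+1 .\end{aligned}$$

In both cases the load is an integer smaller than C+1. Hence $\psi^0-\psi^J$ fits. □

**Theorem 3.** *For every BLP instance with m ≤ C ≤ 2m, an integer plan that fits and earns at least*

$$\frac{4C-3m}{5C}\,\mathrm{LP}(C)$$

*can be found in polynomial time. Consequently, the profit LP(C)/5 can be achieved in polynomial time for every C ≥ m.*

*Proof.* Put B = (8C−6m)/5, so that 0 < B ≤ C. Multiply an optimal fractional plan by B/C and round it without decreasing its profit. Split the result by Lemma 2. Profit is linear, so the better part earns at least B·LP(C)/(2C), which is the stated bound.

The factor is at least 1/5 for m ≤ C ≤ 2m. For C > 2m, Theorem 2 gives a factor larger than 1/2. □

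### 4.3. Worst-Case Instances

**Proposition 1.** *Let n ≥ 2, 1 ≤ t ≤ m and R ≥ 1 be integers. There are a route and demand and cost data on n ports, and a number π > 0, such that*

$$\mathrm{OPT}(C)=\pi\lfloor C/t\rfloor\quad\text{and}\quad \mathrm{LP}(C)\ge\pi C/t\qquad\text{for all } C\le R.$$

*Proof.* Every demand listed below has size R and unit profit. Every leasing, storage or empty handling cost not declared free exceeds the total available revenue. An optimal integer plan incurs none of these costs.

*Case 2t ≤ n.* Call all nodes, and create the cycle of demands

$$1\to t+1\to2\to t+2\to\dots\to t\to2t\to1 .$$

Balance forces a common quantity q on its arcs. The largest load is qt, attained at position t, and the profit is 2tq.

*Case 2t = n+1.* Here t ≥ 2. Call all nodes except the inbound node of port t. Create the path of demands

$$1\to t+1\to2\to t+2\to\dots\to t-1\to 2t-1 .$$

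Four operations are free: leasing at port t, loading empty containers at port t, unloading them at port 1, and storage at port n.

Balance again forces a common quantity q on the path. It also forces q empty containers to be leased at port t and carried through the turning port to port 1. The outbound leg t carries (t−1)q full containers and these q empty ones, and no leg carries more. The profit is (2t−3)q.

In both cases the best integer value is q = ⌊C/t⌋, while q = C/t gives a fractional plan that fits. □

**Theorem 4.** *For every n ≥ 2, the following statements hold over all routes and data on n ports.*

(i) *For every C < m, there is an instance with OPT(C) = 0 < LP(C).*

(ii) *If m divides C+1, the minimum of OPT(C)/LP(C) over instances with LP(C) > 0 is exactly 1 − (m−1)/C.*

(iii) *If m ≥ 2 and C ≡ 1 (mod m), there is an instance with OPT(C+m−2) < LP(C). Thus the number m−1 of spare slots in Theorem 2 cannot be reduced.*

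*Proof.* Apply Proposition 1 with t = m and R = C+m. Claim (i) is immediate.

If m divides C+1, then m⌊C/m⌋ = C−m+1. This gives the upper bound in (ii). The lower bound is Theorem 2, or is trivial if C = m−1.

If C = rm+1, then ⌊(C+m−2)/m⌋ = r < C/m, which proves (iii). □

For fixed λ ≥ 1 and instances with C ≥ λm, the best polynomial-time approximation ratio therefore lies between

$$\max\{1/5,\ 1-1/\lambda\}\qquad\text{and}\qquad 1-\frac1{\lfloor\lambda\rfloor+1},$$

unless P = NP. The two bounds meet as λ approaches an integer r ≥ 2 from below. For large λ they differ by O(1/λ²).

## 5. Consequences for the Routing Models

The spare-capacity bound extends to the choice of the route. We use the term *time-unconstrained* as in [2]: the turnaround limits are inactive, and charter and idle costs are zero.

**Corollary 2.** *Consider a time-unconstrained BCSP instance with splittable demands. Keep the route variables binary and let all container variables be continuous. Any solution of this relaxation can be converted in polynomial time into an integer solution with the same route and at least the same profit, using at most ⌈n/2⌉−1 spare slots.*

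*Proof.* Delete the ports beyond the turning port, which does not increase n. Round the container flows as in Theorem 2. The costs of the route do not change. □

The same rounding also controls handling time. The four quantities $z_c^{out}$, $z_c^{in}$, $y_c^{out}$ and $y_c^{in}$ are arc flows, so each changes by less than one at every call. The turnaround time therefore changes by at most the time needed to perform each of these four operations once per call. A tight time limit may still be exceeded by this amount.

The benchmark instances of [2] have n ≤ 25 and C ≥ 180, far above the threshold. For any fixed route on these data without a time limit, 12 spare slots suffice to reach the LP bound. Without spare slots, less than 6.7% of that bound is lost, whatever the tariffs and balancing costs.

## 6. Conclusion

We studied the loading of a barge on a fixed route, with splittable demands and no time limit. Container balancing makes this problem hard precisely in the sense of a capacity threshold. With one slot fewer than ⌈n/2⌉, the LP bound can be entirely unattainable. With ⌈n/2⌉ slots, a fifth of it can always be earned in polynomial time.

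The constant at the threshold is not determined here. For C = m, the worst-case ratio is at least 1/5. It is at most (⌊m/2⌋+1)/m, by Proposition 1 with t = ⌊m/2⌋+1. It would be interesting to know whether it tends to 1/2.

A second question concerns spare slots measured against the integer optimum. For polynomial-time algorithms, m−1 slots suffice, whereas $m^a$ slots do not for any fixed a < 1 unless P = NP. Whether εm slots suffice for every fixed ε > 0 remains open.
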